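# Hybrid CQ projection algorithm with a nested line search: superpolynomial convergence in fixed dimension under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid CQ algorithm for the split feasibility problem projects the initial point onto two halfspaces. Its error can be of order $1/k$ even in the plane. We show that controlling one scalar per iteration, the depth of the new cut, gives convergence faster than every power of $1/k$. For closed convex sets satisfying a linear error bound, a randomized nested line search gives, almost surely, an error at most $\exp(-k^{\alpha_N})$ for all large $k$. Here $\alpha_N>0$ depends only on the number $N$ of variables. No smoothness or polyhedrality is assumed, and no old cuts are stored. After one variable is added, a bound of the same form holds for the least residual of every consistent convex problem, and for the error of every consistent convex semialgebraic problem. The same search gives the gradient method polylogarithmic complexity, with probability at least $9/10$, on smooth convex functions that have a minimizer, in fixed dimension. The dependence on $N$ is very poor, so the results are of a theoretical nature.

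**MSC:** 47J25; 65K05; 90C25

**Keywords:** split feasibility problem; hybrid projection algorithm; line search; convergence rate

## 1 Introduction

Given closed convex sets $C\subset\Re^N$, $Q\subset\Re^M$ and a real $M\times N$ matrix $A$, the split feasibility problem (SFP) [1] asks for a point of

$$\Gamma:=\{x\in C\mid Ax\in Q\}.\tag{1.1}$$

Byrne's CQ algorithm [2] finds such a point using $A$, $A^T$ and the projections $P_C$, $P_Q$. Hybrid methods [3–6] find the particular solution $P_\Gamma(x^0)$. They project $x^0$ onto two halfspaces, of which one is a new cut and the other summarizes all earlier cuts.

Dang, Xue and Wang [7] combined the hybrid step with an Armijo-type search that positions the new cut. Their trial stepsize is reduced when a test fails and is allowed to grow again afterwards. They proved convergence and argued that the combination is fast, but gave no rate. This raises the question studied here: *how much speed can a hybrid method gain from a scalar search for its cut?*

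The known rates are discouraging. Under a linear error bound, Pang [8] proved that the error of Haugazeau's algorithm is $O(k^{-1/2})$, and he showed that convergence can be sublinear for two halfspaces. For Halpern-type iterations under Hölder error bounds, see [9]. Wang and Pong [10] obtained linear convergence for a Dykstra-type method. That method keeps dual variables, and for nonpolyhedral sets its analysis assumes cone reducibility, a relative interior condition and a generic initial point.

The corresponding question for the gradient method has also been studied. Silver stepsizes [11] give a dimension-free polynomial improvement for smooth convex functions. Nested short and long steps give much larger gains for sums of noninteracting functions with separated scales [12]. Interlacing such steps gives nearly linear local convergence for smooth functions with fourth-order growth [13]. For general convex functions in fixed dimension, polylogarithmic complexity is achieved by cutting-plane methods [14], including recursive versions with small memory [15]. These methods, however, choose their search directions freely.

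In this paper the cut at $x^k$ always has the CQ normal, and only its depth is controlled. We prove the following.

- Under a linear error bound, for arbitrary closed convex $C$ and $Q$, almost surely $\|x^k-P_\Gamma(x^0)\|\le\exp(-k^{\alpha_N})$ for all large $k$ (Theorem 3.1).
- With one additional variable, a bound of this form holds for the least residual whenever $\Gamma\ne\emptyset$. It holds for the error if the sets are also semialgebraic (Corollary 3.1).
- In fixed dimension, a randomized choice of stepsizes gives the gradient method polylogarithmic complexity on every convex function with a Lipschitz gradient and a minimizer, given a bound on the distance to that minimizer (Theorem 3.2).

Our search applies a grow-or-shrink rule, as in [7], to whole blocks of iterations, and nests this rule $N$ times. Mixing short and long steps is an idea taken from [12, 13], and adjusting a parameter after observing a stretch of the path is familiar from [16]. The new ingredient is Lemma 3.2: with probability at least $9/10$, a search of depth $j$ either makes progress or finds a direction that leaves any prescribed $j$-dimensional subspace. At depth $N$ the second alternative is impossible. The proof needs no Hessian, active manifold or decomposition into scales.

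Section 2 collects the preliminaries. Section 3 presents the algorithm and its analysis. Section 4 gives an example, and Section 5 closes with some remarks.

## 2 Preliminaries

We assume $\Gamma\ne\emptyset$ and translate the problem so that $x^0=0$. Put

$$x^*=P_\Gamma(0),\qquad d=\|x^*\|,\qquad \Delta(x)=d^2-\|x\|^2,$$

and exclude the trivial case $d=0$. Define

$$\rho(x)=\big(\operatorname{dist}(x,C)^2+\operatorname{dist}(Ax,Q)^2\big)^{1/2},\qquad F(x)=(I-P_C)x+A^T(I-P_Q)Ax.$$

Let $L=1+\|A\|^2$. The residual $\rho(x)$ is the distance from $(x,Ax)$ to $C\times Q$, so $\rho$ is convex and $\sqrt L$-Lipschitz. The mapping $F=\nabla(\rho^2/2)$ is $L$-Lipschitz. Outside $\Gamma$, the gradient of $\rho$ is $g=F/\rho\neq0$.

We use either of the following conditions.

**(H1)** There is $\kappa$ such that $\operatorname{dist}(x,\Gamma)\le\kappa\rho(x)$ whenever $\|x\|\le d$.

**(H2)** There is $z\in\Gamma$ such that $\langle x^*,z-x^*\rangle>0$.

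We say that a *Hölder error bound* holds if, for some $\kappa$ and some $\beta\in(0,1]$,

$$\operatorname{dist}(x,\Gamma)\le\kappa\rho(x)^\beta\qquad\text{whenever }\|x\|\le d.\tag{2.1}$$

**Remark 2.1** Condition (H1) holds if $A(\operatorname{ri}C)\cap\operatorname{ri}Q\ne\emptyset$, or if $C$ and $Q$ are polyhedral. This is bounded linear regularity [17], applied to $C\times Q$ and the graph of $A$. If $C$ and $Q$ are semialgebraic, then (2.1) holds by the Łojasiewicz inequality [18, Corollary 2.6.7].

We also need Azuma's inequality in the following form.

**Lemma 2.1** [19] *Let $Y_1,\dots,Y_m\in[0,y]$ be adapted random variables, each with conditional expectation at least $\mu$ given the past. Then, for $t>0$,*

$$\Pr\Big(\sum_iY_i\le m(\mu-t)\Big)\le\exp\big(-mt^2/(2y^2)\big).$$

## 3 Algorithm and convergence analysis

We first describe the search in a form that also applies to the gradient method. At a point $x$ it reads a *value* $\rho(x)$, a *slope* $G(x)\ge0$ and a *cap* $c(x)\in(0,\infty]$. It then requests a *move* of some nominal length $\sigma$. The actual length of that move is $s=\min\{\sigma,c(x)\}$. If $G(x)=0$, we put $s=s/G(x)=0$ and remain at $x$.

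For a path $x_0,\dots,x_l$ made by moves of actual lengths $s_0,\dots,s_{l-1}$, define

$$V=\sum_{i<l}s_i^2,\qquad U=\sum_{i<l}\frac{s_i}{G(x_i)}\Big(\rho(x_i)-\min_{0\le r\le l}\rho(x_r)\Big).\tag{3.1}$$

The quantity $U$ is *superadditive*: its value on a path is at least the sum of its values on subpaths that have no move in common.

For an integer $n\ge2$, let $T_0=1$ and

$$m_j=(nT_{j-1})^{6N(N+1)^2},\qquad T_j=m_j^4T_{j-1}+1\qquad(1\le j\le N).$$

Put $T=T_N$ and $a_j=8^{N+1-j}$ for $0\le j\le N$. Since $nT_j\le(nT_{j-1})^{100N^3}$, we have

$$n^{96}\le T\le n^{p_N},\qquad p_N:=(100N^3)^N.\tag{3.2}$$

**Procedure 3.1** (The search $\mathcal S_j(b)$ of depth $j$ and budget $b>0$) The search $\mathcal S_0(b)$ makes no move. For $j\ge1$, put $m=m_j$ and $\omega=\bar\omega=b/m^3$, and perform the following two steps $m^3$ times.

*Step 1 (a block).* Put $\sigma=\sqrt{\omega/(2m)}$ and perform $m$ *rounds*. In each round:

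- draw $\tau$ uniformly from $\{0,\dots,10T_{j-1}-1\}$;
- run $\mathcal S_{j-1}(\sigma^2)$ until it ends or has made $\tau$ moves;
- make one further move of nominal length $\sigma$, called a *probe*.

*Step 2 (the test).* If the block has $U\ge2a_j\omega$, call it *accepted* and replace $\omega$ by $\min\{2^{1/m}\omega,\bar\omega\}$. Otherwise call it *rejected* and replace $\omega$ by $\omega/2$. In both cases continue from the last point of the block.

All random draws are independent. By induction, a block with budget $\omega$ has $V\le\omega$, and $\mathcal S_j(b)$ makes fewer than $T_j$ moves and has $V\le b$.

For the SFP, and for $x\notin\Gamma\cup\{0\}$, we use

$$\lambda(x)=-\frac{\langle g(x),x\rangle}{\|x\|^2},\quad w(x)=g(x)+\lambda(x)x,\quad G(x)=\|w(x)\|,\quad c(x)=\frac{\rho(x)}{G(x)}.$$

Thus $w(x)$ is the component of $g(x)$ orthogonal to $x$.

**Algorithm 3.1** Stop whenever $\rho(x^k)=0$. Otherwise each iteration is

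$$x^{k+1}=P_{H_k^1\cap H_k^2}(x^0),\tag{3.3}$$

where

$$H_k^1=\{x\mid\langle F(x^k),x-x^k\rangle+\eta_k\rho(x^k)^2\le0\},\qquad H_k^2=\{x\mid\langle x-x^k,x^0-x^k\rangle\le0\}.$$

A *full iteration* uses $\eta_k=1$. A *move* of nominal length $\sigma$ uses $\eta_k=\min\{1,\sigma G(x^k)/\rho(x^k)\}$.

*Step 0.* Make one full iteration and set $n=2$.

*Step 1 (epoch $n$).* Perform $T^8$ *cycles*. In each cycle, draw $b$ uniformly from $\{2^{-1},\dots,2^{-n}\}$ and $\tau$ uniformly from $\{0,\dots,T-1\}$. Run $\mathcal S_N(b)$ until it ends or has made $\tau$ moves, and then make one full iteration.

*Step 2.* Increase $n$ by one and return to Step 1.

**Remark 3.1** (1) An iteration needs one application each of $A$, $A^T$, $P_C$ and $P_Q$, and (3.3) has a closed form. Neither $\|A\|$ nor an error bound constant is used.

(2) The search sees only the scalars $\rho(x^k)$ and $G(x^k)$. It keeps a fixed number of scalars at each depth, since $U$ is computed from two running sums and a running minimum.

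(3) In contrast to [7], the cut is generated at $x^k$, and $C$ enters through the residual rather than through the projection (3.3).

We analyse the search before turning to the hybrid iteration. Fix $n$ and $b_0\in(0,1]$. Given $\Omega\subset\Re^N$, call a path *admissible* if it lies in $\Omega$, has fewer than $T$ moves, and has $V\le b_0$. Call $\Omega$ *regular* if it carries a field $v$ of unit vectors with the following properties.

**(R1)** A move of actual length $s\le\sqrt{b_0}$ from $x\in\Omega$ leads to $x-sv(x)$.

**(R2)** On $\Omega$ we have $2^{-n}\le G\le2^n$ and $\|v(x)-v(y)\|\le2^n\|x-y\|$. Moreover, either $c\equiv\infty$, or $c=\rho/G\ge2^{-n}$ and $2^{-n}\le\rho\le2^n$.

**(R3)** Any two points $x,y$ of an admissible path, in either order, satisfy

$$\langle v(x),y-x\rangle\le\frac{\rho(y)-\rho(x)}{G(x)}+\sqrt{V/T}.$$

Nothing is assumed about moves from points outside $\Omega$. In the next two lemmas, $\Omega$ is regular and $n\ge n_0(N)$, where $n_0(N)$ is sufficiently large and depends only on $N$.

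**Lemma 3.1** *Consider an admissible path from $x$ to $x'$, and let $z$ be a point of the path at which $\rho$ is least.*

(1) *We have $\|x-z\|^2\ge2U-3V$ and $\|x'-z\|^2\le3V$.*

(2) *If $V\le\omega$ and $U\le2a_1\omega$, where $\omega>0$, then the path has diameter at most $n^2\sqrt\omega$.*

*Proof* The Cauchy–Schwarz inequality gives $\sum s_i\le\sqrt{TV}$. For every $y$, expanding squares gives

$$\|x'-y\|^2=\|x-y\|^2+V-2\sum_is_i\langle v(x_i),x_i-y\rangle.\tag{3.4}$$

Taking $y=z$ and using (R3), we get $\|x'-z\|^2\le\|x-z\|^2+3V-2U$. This proves the first assertion of (1). Applied to the subpath starting at $z$, it proves the second.

For (2), put $e(y)=\rho(y)-\rho(z)$ and $\zeta=2^{-n}\sqrt{\omega/T}$. By (R2) and (R3), $e(x)\le2^{n+1}\sqrt{T\omega}$. Divide the path into pieces as follows. A piece starting at $y$ with $e(y)>\zeta$ ends at the first later point where $e\le e(y)/2$. If there is no such point, or if $e(y)\le\zeta$, the piece continues to the end of the path. There are at most $\log_2(2^{2n+1}T)+2\le3n$ pieces.

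At each point $x_i$ of the piece starting at $y$, except possibly the last, we have $\rho(y)-\rho(x_i)\le e(x_i)+\zeta$. Hence

$$\langle v(x_i),y-x_i\rangle\le e(x_i)/G(x_i)+2\sqrt{\omega/T}.$$

By (3.4), every point of the piece has squared distance at most $V+2U+4\omega\le(5+4a_1)\omega$ from $y$. The diameter of the path is therefore at most $6n\sqrt{(5+4a_1)\omega}\le n^2\sqrt\omega$. □

Call a complete run of $\mathcal S_j(b)$ *successful* if it has $U\ge a_jb$. The next lemma is the core of the analysis.

**Lemma 3.2** *Let $0\le j\le N$ and $0<b\le b_0$, and let $E$ be a subspace of dimension at most $j$. From any starting point, with probability at least $9/10$, the run of $\mathcal S_j(b)$ is successful or contains a point $x$ such that*

$$x\notin\Omega\qquad\text{or}\qquad\operatorname{dist}(v(x),E)\ge1/T_j.\tag{3.5}$$

*Proof* We use induction on $j$. For $j=0$, the starting point satisfies (3.5). Let $j\ge1$. Enlarging $E$ only strengthens the assertion, so assume $\dim E=j$. Put

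$$T'=T_{j-1},\qquad\Lambda=(nT')^N,\qquad B=\Lambda^{(N+1)^2}.$$

Then $m=m_j=B^6$ and $B\ge\Lambda^4\ge n^4$.

*(a) Rejected blocks contain many independent probes.* We identify a probe with the point from which it is made. A *frame* is a list of $j$ probes in $\Omega$ whose directions $u_1,\dots,u_j$ satisfy

$$\operatorname{dist}\big(u_i,\operatorname{span}\{u_1,\dots,u_{i-1}\}\big)\ge1/T'\qquad(1\le i\le j).$$

For the purpose of the proof, we collect disjoint frames in each block. At the start of a round, let $E'$ be the span of the directions in the current incomplete frame, so that $\dim E'\le j-1$. Put $X=1$ if the probe of this round lies outside $\Omega$, or if its direction has distance at least $1/T'$ from $E'$. In the latter case add the probe to the frame, and start a new frame if this one is complete. Otherwise put $X=0$. Put $S=1$ if the run of $\mathcal S_{j-1}$ in this round is complete and successful, and $S=0$ otherwise.

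Condition on the past, and generate the complete run of $\mathcal S_{j-1}$ independently of $\tau$. If it is successful, then $S=1$ with probability at least $0.9$. If it contains a point satisfying (3.5) for $E'$ and $j-1$, then $X=1$ with probability at least $1/(10T')$. By the induction hypothesis, $S+10T'X$ has conditional expectation at least $0.81$.

Lemma 2.1 now shows that all $m^3$ blocks satisfy

$$\sum_{\text{rounds}}(S+10T'X)\ge3m/4,\tag{3.6}$$

except with probability at most $m^3\exp(-0.06^2m/(242T'^2))$. Since $m/T'^2\ge\sqrt m$, this probability is at most $1/10$ for large $n$.

From now on, assume that (3.6) holds in every block and that no point of the run satisfies (3.5). We show that the run is successful.

If $\sum S\ge m/2$ in a block, superadditivity gives $U\ge(m/2)a_{j-1}\sigma^2=2a_j\omega$, and the block is accepted. Thus a rejected block has $\sum X\ge m/(40T')$. It therefore contains at least $m/(40jT')-1\ge m/\Lambda$ disjoint frames.

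Let $Z$ be the matrix whose columns are the directions of a frame. Its $j$ singular values are at most $\sqrt j$ and have product at least $T'^{-j}$. The least of them is therefore at least $N^{-N/2}T'^{-N}\ge2\sqrt j/\Lambda$. Also, $\|Z-P_EZ\|\le\sqrt j/T_j\le\sqrt j/\Lambda$. Hence $P_EZ$ maps $\Re^j$ onto $E$ and has least singular value at least $\sqrt j/\Lambda$. It follows that

$$\max_i|\langle u_i,y\rangle|\ge\|y\|/\Lambda\qquad(y\in E).\tag{3.7}$$

*(b) Labels of rejected blocks.* Partition the unit sphere into $O_N(\Lambda^N)$ cells of diameter at most $1/(100\Lambda)$. Call a probe $p$ *capped* if $c(p)<\sigma$. The *type* of $p$ records the cell containing $v(p)$, whether $p$ is capped, and, if it is, the integer $\lfloor\log_2\rho(p)\rfloor$. By (R2), there are at most $\Lambda^{N+2}$ types of probes.

The type of a frame is the list of the types of its probes. There are at most $\Lambda^{N(N+2)}=B/\Lambda$ such lists. Each rejected block therefore contains at least $m/B$ disjoint frames of one type. Label the block by its budget $\omega$ and one such type.

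*(c) No two rejected blocks have the same label.* Suppose that two do, with common budget $\omega$. Consider the path from the start $x$ of the first block to the end $x'$ of the second. Let $W$ be the total budget of its blocks and $W_+$ that of its accepted blocks. Let $W_-$ be the total budget of its rejected blocks other than the last, so that $W_-\ge\omega$.

The budget has returned to its initial value, and $2^{1/m}\le1+1/m$. Summing the changes of the budget gives $0\le W_+/m-W_-/2$. Consequently

$$\omega\le2W/m,\qquad W=W_++W_-+\omega\le2W_+.$$

On this path we thus have $V\le W$ and $U\ge2a_jW_+\ge8W$. Let $z$ be a point of the path with least value, and put $D=\|x-z\|$. Lemma 3.1(1) gives

$$D^2\ge13W,\qquad\|x'-z\|\le D/2,\qquad D/2\le\|x-x'\|\le3D/2.\tag{3.8}$$

By Lemma 3.1(2), each of the two blocks has diameter at most $n^2\sqrt\omega\le D/B$. We also have $\sigma\le D/B$ in these blocks, and $\sqrt{W/T}\le D/B$.

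Let $u_1,\dots,u_j$ be the directions of one frame of the common type. We claim that

$$|\langle u_i,x-x'\rangle|\le\frac{4D}{B}+\frac{D}{50\Lambda}\qquad(1\le i\le j).\tag{3.9}$$

Suppose first that the $i$th probe type is capped. Take probes $p$ and $p'$ of this type in the first and second block, respectively. Since $\rho(p')\le2\rho(p)$, (R3) gives

$$\langle v(p),p'-p\rangle\le c(p)+\sqrt{W/T}\le2D/B.$$

In the same way, $\langle v(p'),p-p'\rangle\le2D/B$. Replacing $p,p'$ by $x,x'$, and then both directions by $u_i$, proves (3.9) in this case.

Suppose next that the $i$th probe type is not capped. Apply (3.4) with $y=z$ to either of the two blocks. All points of that block are within $2D$ of $z$, so

$$\sum_rs_r\langle v(x_r),x_r-z\rangle\le(2n^2+1)D\sqrt\omega.$$

By (R3) for the whole path, each inner product in this sum is at least $-D/\sqrt T$. Moreover, $\sum_rs_r\le\sqrt{T\omega}$. Hence

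$$\sum_rs_r|\langle v(x_r),x_r-z\rangle|\le3n^2D\sqrt\omega.$$

The block contains at least $m/B$ probes of the given type, each of actual length $\sqrt{\omega/(2m)}$. One of them, $p$, therefore satisfies

$$|\langle v(p),p-z\rangle|\le3\sqrt2\,n^2BD/\sqrt m\le D/B.$$

Using such a probe in each block, we find that both $|\langle u_i,x-z\rangle|$ and $|\langle u_i,x'-z\rangle|$ are at most $2D/B+D/(100\Lambda)$. This proves (3.9).

On the other hand, every direction of the run is within $1/T_j$ of $E$. Thus

$$\operatorname{dist}(x-x',E)\le\sqrt{T_jW}/T_j\le D/B.$$

By (3.7) and (3.8),

$$\max_i|\langle u_i,x-x'\rangle|\ge\frac{D}{2\Lambda}-\frac{2D}{B}.$$

Since $B\ge\Lambda^4$, this contradicts (3.9).

*(d) Most blocks are accepted with the largest budget.* Suppose that a block with $\omega\le2^{-3n}$ were rejected. Its diameter would be at most $n^2\sqrt\omega\le2^{-n-1}$. By (R2), none of its probes would be capped, and all its directions would have inner product at least $1/2$ with the first direction. Its displacement would then be at least $m\sigma/2=\sqrt{m\omega/8}>n^2\sqrt\omega$, a contradiction.

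Every budget has the form $\bar\omega2^{-\ell/m}$ with an integer $\ell\ge0$. At most $3nm$ of these numbers lie in $(2^{-3n},1]$. By (c), there are at most $3nmB/\Lambda\le3mB$ rejected blocks.

A rejection increases $\ell$ by $m$, and an acceptance with $\ell>0$ decreases it by one. Hence at most $3m^2B$ accepted blocks have $\omega<\bar\omega$. Since $6m^2B\le m^3/2$, at least $m^3/2$ blocks are accepted with budget $\bar\omega$. Superadditivity gives $U\ge(m^3/2)\,2a_j\bar\omega=a_jb$. □

We now return to Algorithm 3.1. The following facts are standard for hybrid methods [4, 7].

**Lemma 3.3** *Algorithm 3.1 is well defined, and*

$$\|x^{k+1}-x^k\|^2\le\Delta(x^k)-\Delta(x^{k+1}),\qquad\|x^k-x^*\|^2\le\Delta(x^k)\le2d\operatorname{dist}(x^k,\Gamma).\tag{3.10}$$

*A full iteration from $x$ decreases $\Delta$ by at least $\rho(x)^2/L$. The iterates stop at $x^*$ or converge to it. The convergence is uniform over the random draws as the epoch number tends to infinity.*

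*Proof* Convexity of $\rho$ and $\eta_k\le1$ give $\Gamma\subset H_k^1$. We have $H_0^2=\Re^N$, and if $\Gamma\subset H_k^2$, the characterization of the projection (3.3) gives $\Gamma\subset H_{k+1}^2$. Every $y\in H_k^2$ satisfies $\|y-x^k\|^2\le\|y\|^2-\|x^k\|^2$. Taking $y=x^{k+1}$ and $y=x^*$, and using $d\le\|x^k\|+\operatorname{dist}(x^k,\Gamma)$, proves (3.10).

A full iteration from $x$ has length at least $\rho(x)/\|g(x)\|\ge\rho(x)/\sqrt L$. After $r$ full iterations, some iterate has therefore satisfied $\rho^2\le Ld^2/r$. By compactness,

$$\sup\{\Delta(x)\mid\|x\|\le d,\ \rho(x)\le t\}\to0\qquad(t\to0).$$

Since $\Delta(x^k)$ is nonincreasing, the convergence assertions follow. □

The next lemma treats the points at which $g(x)$ is nearly parallel to $x$.

**Lemma 3.4** *Let $x\notin\Gamma\cup\{0\}$ be an iterate, and let $\gamma$ be the decrease of $\Delta$ in a full iteration from $x$.*

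(1) *Under* (H1) *or* (H2)*, there is a constant $K$, depending only on the problem, such that $\lambda(x)\ge-KG(x)/\sqrt{\Delta(x)}$ whenever $x$ is sufficiently close to $x^*$.*

(2) *Suppose that a point $y$ satisfies $\rho(y)\le2\rho(x)$ and $\|x\|^2-\|y\|^2\ge h>0$. If $\lambda(x)>2G(x)/\sqrt h$, then $\gamma\ge h/4$.*

*Proof* We omit the argument $x$. Let $x'$ be the result of the full iteration. Then $\gamma=\|x'-x\|^2+2\langle x,x'-x\rangle$, and both terms are nonnegative. Since $g=w-\lambda x$,

$$\rho\le\langle g,x-x'\rangle\le G\sqrt\gamma+\max\{\lambda,0\}\gamma/2.\tag{3.11}$$

For (1), we may assume $\lambda<0$. Under (H1), inequalities (3.10), (3.11) and $\gamma\le\Delta$ give

$$G\ge\rho/\sqrt\Delta\ge\sqrt\Delta/(2d\kappa).$$

As $|\lambda|\le\sqrt L/\|x\|$ is bounded near $x^*$, the assertion follows. Under (H2), the inequality $\langle g,z-x\rangle\le0$ gives $|\lambda|\langle x,z-x\rangle\le G\|z-x\|$. Near $x^*$, the factor $\langle x,z-x\rangle$ is bounded below by a positive constant. Thus $|\lambda|$ is at most a constant multiple of $G$, which suffices because $\Delta\le d^2$.

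For (2), put $r=\|x-y\|$. Convexity gives

$$\rho\ge\rho(y)-\rho\ge\langle g,y-x\rangle\ge-Gr+\frac\lambda2(h+r^2)\ge\frac{\lambda h}2-\frac{G^2}{2\lambda}\ge\frac38\lambda h.$$

Together with (3.11), this yields $3h/4\le\sqrt{h\gamma}+\gamma$. Hence $\gamma\ge h/4$. □

We can now prove the main result.

**Theorem 3.1** *Let $C$ and $Q$ be closed convex sets with $\Gamma\ne\emptyset$, assume* (H1) *or* (H2)*, and put $\alpha_N=1/(20p_N)$. Almost surely, Algorithm 3.1 stops at $P_\Gamma(x^0)$ or satisfies*

$$\min_{i\le k}\rho(x^i)\le\exp(-k^{\alpha_N})\qquad\text{for all large }k.\tag{3.12}$$

*If the Hölder error bound* (2.1) *also holds, as it does under* (H1)*, then almost surely the algorithm stops or satisfies*

$$\|x^k-P_\Gamma(x^0)\|\le\exp(-k^{\alpha_N})\qquad\text{for all large }k.\tag{3.13}$$

*Proof* Consider epoch $n$, where $n$ is sufficiently large depending on the problem. By Lemma 3.3, all its iterates satisfy $d/2\le\|x\|\le d$, and Lemma 3.4(1) applies to them. Put $\varepsilon=2^{-\sqrt n}$. We show that, except with probability at most $n^{-2}$, the epoch contains an iterate with $\rho\le\varepsilon$.

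Call the starting point of the epoch a *record*. A later iterate becomes the new record if its residual is less than half that of the current record. For a cycle starting at $x$ with current record $y$, put

$$h=\min\{\|x\|^2-\|y\|^2,\ \Delta(x)\}.$$

Call the cycle *productive* if at least one of the following holds:

- a residual at most $\varepsilon$ has occurred in the epoch by the end of the cycle;
- the cycle produces a new record;
- the cycle decreases $\Delta$ by at least $h/T^5$.

If the algorithm stops, we count all remaining cycles as productive.

*(a) Given the past, each cycle is productive with probability at least $0.9/(nT)$.* We may assume that no residual at most $\varepsilon$ has yet occurred in the epoch. If $h<\varepsilon^2/L$, the final full iteration makes the cycle productive. So let $h\ge\varepsilon^2/L$. With probability $1/n$, the budget drawn satisfies

$$h/(2T^4)<b\le h/T^4.$$

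Fix this $b$, put $b_0=b$ and $v=w/G$, and define

$$\Omega=\big\{u\ \big|\ d/2\le\|u\|\le d,\ \ \rho(u)>\varepsilon,\ \ |\lambda(u)|\le G(u)\sqrt{T/h}\,\big\}.$$

We check that $\Omega$ is regular. On $\Omega$, convexity of $\rho$ gives

$$\varepsilon/(2d)\le\|g\|\le G\big(1+d\sqrt{T/h}\big).$$

Thus $G$ is at least a constant multiple of $\varepsilon^2/\sqrt T$. Also, $G\le\sqrt L$ and $\varepsilon<\rho\le2d\sqrt L$. The field $v$ is the normalization of

$$\rho(u)w(u)=F(u)-\langle F(u),u\rangle u/\|u\|^2,$$

which is Lipschitz on $\{d/2\le\|u\|\le d\}$ with a constant independent of $n$. Fixed powers of $T$ and $1/\varepsilon$ are $2^{o(n)}$, so (R2) holds.

Let $u\in\Omega$, and consider a move of actual length $s\le\sqrt b$. The point

$$u-sv(u)=(1-s\lambda/G)u-(s/G)g$$

lies on both bounding hyperplanes in (3.3). Since $s|\lambda|/G\le\sqrt{bT/h}\le1$, the multipliers $1-s\lambda/G$ and $s/G$ are nonnegative. This point is therefore the projection (3.3), which proves (R1).

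Each such move increases the squared norm by exactly $s^2$. Two points $u,u'$ of an admissible path therefore satisfy

$$|\langle u,u'-u\rangle|=\tfrac12\big|\|u'\|^2-\|u\|^2-\|u'-u\|^2\big|\le TV.$$

By convexity of $\rho$,

$$\langle v(u),u'-u\rangle-\frac{\rho(u')-\rho(u)}{G(u)}\le\sqrt{T/h}\;TV\le\sqrt{V/T},$$

where we used $V\le h/T^4$. This proves (R3).

Apply Lemma 3.2 with $j=N$ and $E=\Re^N$. With probability at least $0.9$, the complete run of $\mathcal S_N(b)$ stays in $\Omega$ and is successful, or contains a point outside $\Omega$. In either case we exhibit a value of $\tau$ that makes the cycle productive.

In the first case, $U\ge8b$ and $V\le b$. By Lemma 3.1(1), some point of the run has squared distance at least $13b$ from the start. Hence $V\ge13b/T\ge h/T^5$. The run decreases $\Delta$ by $V$, so $\tau=T-1$ makes the cycle productive.

In the second case, let $\tau$ be the index of the first point $u\notin\Omega$. The cycle is already productive unless $\rho(u)>\varepsilon$, $\rho(u)\ge\rho(y)/2$ and $\Delta(u)\ge h/2$. Assume these three inequalities. For large $n$, Lemma 3.4(1) gives $\lambda(u)\ge-G(u)\sqrt{T/h}$. Since $u\notin\Omega$, we must have $\lambda(u)>G(u)\sqrt{T/h}$. By Lemma 3.4(2), the full iteration from $u$ decreases $\Delta$ by at least $h/4$.

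As $\tau$ is independent of the complete run, this proves (a).

*(b) If all residuals in the epoch exceed $\varepsilon$, at most $n^2T^5$ cycles are productive.* There are $O(\sqrt n)$ records. Fix a record $y$, and consider the cycles throughout which it remains current. By Lemma 3.3, after the first of these cycles the nondecreasing ratio

$$\frac{\|x\|^2-\|y\|^2}{\Delta(x)}$$

lies between $\varepsilon^2/(Ld^2)$ and $Ld^2/\varepsilon^2$. Each further productive cycle multiplies it by at least $1+T^{-5}$. There are thus $O(\sqrt n\,T^5)$ productive cycles per record, including the one that ends it. This proves (b) for large $n$.

*(c) Conclusion.* By (a) and Lemma 2.1, more than $T^7/(2n)$ of the $T^8$ cycles are productive, except with probability at most $\exp(-0.08T^6/n^2)\le n^{-2}$. By (3.2), $T^7/(2n)>n^2T^5$. In view of (b) and the Borel–Cantelli lemma, almost surely the algorithm stops or every sufficiently late epoch $n$ contains an iterate with $\rho\le2^{-\sqrt n}$.

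Epoch $n$ has at most $T^9\le n^{9p_N}$ iterations. If $x^k$ belongs to a sufficiently late epoch $n$, then

$$k\le n^{9p_N+1},\qquad\min_{i\le k}\rho(x^i)\le2^{-\sqrt{n-1}}.$$

Since $(9p_N+1)\alpha_N<1/2$, we have $k^{\alpha_N}=o(\sqrt n)$, and (3.12) follows. Under (2.1), the monotonicity of $\Delta(x^k)$ and (3.10) give

$$\|x^k-x^*\|^2\le2d\kappa\,2^{-\beta\sqrt{n-1}},$$

which proves (3.13). □

Condition (H2) can always be arranged by adding one variable.

**Corollary 3.1** *Let $C$ and $Q$ be closed convex sets with $\Gamma\ne\emptyset$. Apply Algorithm 3.1 to the sets $C\times[1,\infty)$ and $Q$, the mapping $(x,t)\mapsto Ax$, and the initial point $(x^0,0)$. Denote the iterates by $(x^k,t^k)$. Almost surely, the algorithm stops with $x^k=P_\Gamma(x^0)$, or $x^k\to P_\Gamma(x^0)$ and* (3.12) *holds with exponent $\alpha_{N+1}$. If $C$ and $Q$ are semialgebraic, the same statement holds with* (3.13) *in place of* (3.12).

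*Proof* The enlarged problem has solution set $\Gamma\times[1,\infty)$, and its solution nearest to $(x^0,0)$ is $(x^*,1)$. The point $(x^*,2)$ verifies (H2). The enlarged residual is at least $\rho(x)$. Now apply Lemma 3.3, Theorem 3.1 and Remark 2.1 to the enlarged problem. □

For the gradient method, Lemma 3.2 gives a bound that is uniform over all problems of a given dimension.

**Theorem 3.2** *Let $f:\Re^N\to\Re$ be convex with an $L_f$-Lipschitz gradient, where $L_f>0$. Suppose that $f$ has a minimizer $\bar x$ within distance $R>0$ of the starting point, and let $n\ge n_0(N)$. Run $\mathcal S_N(R^2)$ with value $f$, slope $\|\nabla f\|$, cap $\infty$ and moves*

$$x\mapsto x-s\nabla f(x)/\|\nabla f(x)\|.$$

*With probability at least $9/10$, one of the at most $n^{p_N}$ iterates satisfies*

$$\|\nabla f(x)\|\le2^{1-n}L_fR,\qquad f(x)-f(\bar x)\le2^{2-n}L_fR^2.$$

*Proof* The procedure is invariant under rescaling, so assume $L_f=R=1$. By convexity, the set

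$$\Omega=\{x\mid\|x-\bar x\|\le2,\ \|\nabla f(x)\|\ge2^{1-n}\}$$

is regular with $b_0=1$ and $v=\nabla f/\|\nabla f\|$. By (3.4) and convexity, every initial part of the run ends at a point $x$ with $\|x-\bar x\|^2\le1+V-2U$. Since $V\le1$, all iterates lie within distance $\sqrt2$ of $\bar x$, and $U\le1<a_N$. The run is therefore never successful.

Lemma 3.2 with $E=\Re^N$ now gives, with probability at least $9/10$, an iterate with $\|\nabla f(x)\|<2^{1-n}$. At this iterate, $f(x)-f(\bar x)\le\|\nabla f(x)\|\,\|x-\bar x\|\le2^{2-n}$. □

## 4 An example

The following adaptation of Pang's example [8] shows that full iterations alone do not give (3.13). Its iterates can be computed exactly.

**Example** Let $C=\Re^2$, $Q=[1,\infty)^3$ and $x^0=0$. Let $A$ have rows $(1,1)$, $(-1,1)$ and $(9/5,8/5)$. Then $x^*=(0,1)$, and (H1) holds. If $\eta_k=1$ for all $k$, the iterates are

$$x^k=\big((-1)^{k+1}t_k,\ 1-t_k\big),\qquad t_1=\tfrac13,\qquad t_{k+1}=t_k-2t_k^2.$$

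Indeed, the first cut is $3x_1+6x_2\ge5$, which gives $x^1=(1/3,2/3)$. Each displayed point satisfies the third constraint and violates exactly one of the first two. The next cut is therefore the violated constraint. For $x^k=(t,1-t)$ and $t'=t-2t^2$, the point

$$(-t',1-t')=(1-2t')x^k+\big(t'+(1-2t')t\big)(-1,1)$$

lies on both bounding hyperplanes in (3.3). Both multipliers are positive, so this point is $x^{k+1}$. The other sign is symmetric.

Since $1/t_{k+1}-1/t_k\to2$, we obtain $\|x^k-x^*\|\sim1/(\sqrt2\,k)$. Thus always taking the full cut gives order $1/k$ here, while the shallower cuts of Algorithm 3.1 give (3.13).

## 5 Some concluding remarks

In fixed dimension and under a linear error bound, a search on the depth of the cut suffices to make the hybrid method with two halfspaces converge faster than every power of $1/k$, whatever the shapes of the convex sets. This supports the expectation in [7] that a line search can accelerate hybrid projection, although we prove no rate for the particular Armijo rule used there. The multiple-set SFP, left for further research in [7], is covered by taking $Q$ to be a product and stacking the matrices. The exponent does not depend on the number of sets.

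The exponent $\alpha_N$ is extremely small, and the index from which (3.12) and (3.13) hold depends on the problem and on the random draws. The algorithm is not proposed as a practical competitor to cutting-plane or dual methods. We do not know the best possible dependence on $N$, whether randomization is necessary, or whether the additional variable in Corollary 3.1 can be removed.
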